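# The Sharp Size Of The Control Set For Surface Shape As $p\downarrow n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph over a bounded $C^{1,1}$ domain in $\mathbb R^n$, $n\ge2$, can be steered by prescribing its mean curvature in a small ball of $L^p$, $p>n$. We find, to leading order as $p\downarrow n$, the largest radius for which every control has a $W^2_p$ state. For all boundary data spanned by a $W^2_q$ minimal graph, $q>n$, this radius is an explicit constant times $(p-n)^{1-1/n}$. For zero boundary data the constant does not depend on the domain, and in the plane it equals $2\Gamma(3/4)^2$. For zero boundary data and $p$ near $n$, the same constant governs the tracking problem. Below it, an optimal control always exists. Above it, there is a polynomial target for which no optimal control with a $W^2_p$ state exists when the Tikhonov parameter is small and positive.

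## Introduction

Antil and Walker [3] proposed to design a surface by controlling its mean curvature. Their theory requires the controls to lie in an $L^p$ ball of unspecified small radius. We ask how far this ball can be enlarged.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded $C^{1,1}$ domain. We write $W^k_p$ for Sobolev spaces on $\Omega$, $\mathring W^1_p$ for those with zero trace, $\|\cdot\|_p$ for the $L^p$ norm, and $p'=p/(p-1)$. Put
$$
\mathcal Q(\xi)=\sqrt{1+|\xi|^2},\qquad A(\xi)=\frac1{\mathcal Q(\xi)}\Big(I-\frac{\xi\xi^T}{\mathcal Q(\xi)^2}\Big),
$$
$$
H(y)=-\operatorname{div}\frac{\nabla y}{\mathcal Q(\nabla y)}=-A(\nabla y):D^2y .
$$
Given boundary data $v$ and $p>n$, let $Y_p=v+(W^2_p\cap\mathring W^1_p)$. A *state* of $u\in L^p$ is a function $y\in Y_p$ with $H(y)=u$. For $\alpha,\theta>0$, the control problem is
$$
\inf\ \mathcal J(y,u):=\tfrac12\|y-y_d\|_2^2+\tfrac\alpha2\|u\|_2^2\quad\text{over } y\in Y_p,\quad H(y)=u,\quad \|u\|_p\le\theta. \tag{1}
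$$

**Assumption 1.** For some $q\in(n,\infty)$, we have $v\in W^2_q$ and $H(v)=0$.

This assumption is in force throughout. It only says that the zero control has a state for some exponent, and that this state is used to represent the boundary data. It is therefore necessary for the question to make sense. It is not automatic on domains that are not mean convex [14].

The closest results are those of Amster and Mariani [2], Antil and Walker [3, Theorems 1.7, 1.10, 2.2], and Tsukamoto [17], who perturbs an arbitrary $W^2_\infty$ minimal graph. They use fixed point or implicit function arguments, and they do not identify the admissible radius. Generalized $BV$ solutions exist under the explicit condition $\|u\|_n<n|B_1|^{1/n}$ [9, 10], but they need not be Lipschitz or attain the boundary data. The estimates in [4, 5] control the graph as a manifold and allow vertical tangents. For the Poisson equation, sharp gradient bounds were studied by Cianchi [7].

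Our first result, Theorem 1.1, gives the asymptotic radius of the largest ball in which every control has a state. For $v=0$ and $n=2$, this radius is
$$
\big(2\,\Gamma(3/4)^2+o(1)\big)\sqrt{p-2}\qquad\text{as } p\downarrow2,
$$
on every bounded $C^{1,1}$ domain. Thus it tends to zero even on a disc, while the radius for $BV$ solvability does not. The theorem also gives the asymptotic cost of reaching any slope larger than that of $v$.

One might hope that optimal controls avoid the bad controls, so that (1) remains solvable for much larger $\theta$. Our second result, Theorem 3.1, rules this out for $v=0$. To leading order as $p\downarrow n$, solvability of (1) for all smooth targets and all $\alpha>0$ ends at the same radius.

The extremal surfaces turn slowly through many scales. Slowly rotating surfaces are known as counterexamples at the critical exponent [12, 13], and concentration on logarithmic scales is familiar from Moser–Adams inequalities [1]. The new ingredients are a sharp nonlinear inequality for the rate of turning (Lemma 1.5), surfaces that attain it asymptotically (Section 2), and an identity for the optimality system in the spirit of Pohozaev [15] (Lemma 3.3).

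## 1. The State Equation

### 1.1. The Admissible Radius

Let $\langle\cdot\rangle$ denote the mean over the unit sphere, or over the upper half sphere when we work in a half ball. Define
$$
\gamma=\frac{p-n}{p-1},\qquad \sigma=\gamma^{1/p'},\qquad \mu_p=\langle|\omega_n|^{p'}\rangle^{1/p'},\qquad k_n=\frac{(|\mathbb S^{n-1}|/2)^{1/n}}{\mu_n}.
$$
Then $\sigma\sim\big(\frac{p-n}{n-1}\big)^{1-1/n}$ as $p\downarrow n$.

Set $\nu=1/\mathcal Q(\nabla v)$ on $\overline\Omega$. On $\partial\Omega$, set $b=1/\mathcal Q(\nabla_{\rm tan}v)\ge\nu$, where $\nabla_{\rm tan}$ is the tangential gradient. Directional derivatives of $v$ obey the maximum principle, so $\nu\ge\nu_0:=\min_{\partial\Omega}\nu$ on $\overline\Omega$. Let
$$
I_b(s,t)=\Big|\int_s^t\frac{\varsigma^{1/n}\,d\varsigma}{\sqrt{b^2-\varsigma^2}}\Big|\qquad(0\le s,t\le b).
$$
For $0\le s<\nu_0$, let
$$
E(s)=k_n\min_{x\in\partial\Omega}\ \min\Big\{I_{b(x)}(s,\nu(x)),\ 2^{1/n}I_1(s,\nu(x))\Big\}. \tag{2}
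$$
The first entry is the cost of turning the surface about its boundary. The second is the cost of turning it at a nearby interior point. Finally, define
$$
\begin{aligned}
\theta_p(0)&=\inf\{\|u\|_p:\ u\in L^p\text{ has no state}\},\\
\theta_p(s)&=\inf\{\|H(y)\|_p:\ y\in Y_p,\ \max\mathcal Q(\nabla y)\ge1/s\}\qquad(s>0).
\end{aligned}
$$

**Theorem 1.1** (sharp radius). *Under Assumption 1, for every $s\in[0,\nu_0)$,*
$$
\lim_{p\downarrow n}\ \theta_p(s)/\sigma=E(s).
$$

The lower bound is proved in Section 1.4 and the upper bound in Section 2.

Fix $p_0\in(n,\min\{q,2n\})$. In Sections 1 and 2, the constants $C,c>0$ are independent of $p\in(n,p_0]$, and $o(1)$ refers to $p\downarrow n$.

### 1.2. $W^2_p$-Estimates Uniform In $p$

**Lemma 1.2** (local inverse). *The map $H:Y_p\to L^p$ is injective and is a local $C^1$ diffeomorphism.*

*Proof.* Injectivity follows from the strict monotonicity of $\xi/\mathcal Q(\xi)$. Since $p>n$, the map is $C^1$, with derivative $w\mapsto-\operatorname{div}(A(\nabla y)\nabla w)$. The second order part of this operator is an isomorphism from $W^2_p\cap\mathring W^1_p$ onto $L^p$ [11, Theorem 9.15]. The first order part has $L^p$ coefficients and is compact. The sum is injective by coercivity, hence invertible. $\square$

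We use the following theorem of Dong and Kim [8], which extends [6]. Given $1<r<\infty$ and ellipticity bounds, there is $\delta_0>0$ with this property. Suppose a symmetric matrix field $\mathsf a$ on $\mathbb R^n$ obeys those bounds and has mean oscillation at most $\delta_0$ on all balls of radius at most $r_0$. Then $\lambda-\mathsf a:D^2$ is an isomorphism from $W^2_r\cap\mathring W^1_r$ onto $L^r$ for large $\lambda$. The threshold for $\lambda$ and the bound for the inverse depend only on $r,r_0,\Omega$ and the ellipticity bounds.

**Lemma 1.3** (uniform estimate). *For each $M$ there are $\delta,C>0$ such that, if $y\in Y_p$, $|\nabla y|\le M$ and $\|y-v\|_{W^2_p}\le\delta$, then*
$$
\|y-v\|_{W^2_p}\le C\|H(y)\|_p .
$$

*Proof.* Put $w=y-v$ and $u=H(y)$. Let $\mathcal E$ be a linear extension operator bounded on $L^\infty$ and on $W^1_n$. By the Poincaré inequality, the mean oscillation of $A(\mathcal E\nabla y)$ on a ball $B$ is at most $C\delta+C\|D\mathcal E\nabla v\|_{L^n(B)}$.

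For small $\delta$ and $r_0$, the quoted theorem therefore applies with $r=n$ and $r=p_0$. Interpolation makes the bound for the inverse uniform in $p$. Since
$$
-A(\nabla y):D^2w=u+(A(\nabla y)-A(\nabla v)):D^2v,
$$
we obtain $\|w\|_{W^2_p}\le C(\|u\|_p+\|w\|_{W^1_m})$, where $1/m=1/p_0-1/q$.

The embedding $W^2_n\subset W^1_m$ is compact, so Ehrling's lemma lets us replace the last norm by $\|\nabla w\|_2$. Strong monotonicity on bounded gradients gives $c\|\nabla w\|_2^2\le\int uw$. Hence $\|\nabla w\|_2\le C\|u\|_p$. $\square$

We localize in one of two configurations.

* *Interior.* Here $D_R=B_R(0)\subset\Omega$, $S=\mathbb S^{n-1}$, $\Psi=\mathrm{id}$, $a=0$ and $b=1$.
* *Boundary.* Here $0\in\partial\Omega$, and locally $\Omega=\{x_n>\beta(x')\}$ with $\beta(0)=0$, $\nabla\beta(0)=0$. We let $D_R$ and $S$ be the upper half ball and half sphere. We put $\Psi(x)=(x',x_n+\beta(x'))$, $a=\nabla_{x'}v(0)$ and $b=1/\mathcal Q(a)$.

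Set $k_S=|S|^{1/n}/\mu_n$. This equals $2^{1/n}k_n$ in the interior and $k_n$ at the boundary.

**Lemma 1.4** (flattening). *Let $R$ be small, let $Z\in W^2_{p,\rm loc}(D_R)$, and suppose*
$$
(y-v)\circ\Psi=Z-\nabla v(0)\cdot x\quad\text{in }D_R. \tag{3}
$$
*Let $\mathrm{II}_Z$ be the second fundamental form of the graph of $Z$. Then*
$$
\|H(y)\circ\Psi-H(Z)\|_{L^p(D_R)}\le CR^c\big(1+\|\mathrm{II}_Z\|_{L^p(D_R)}\big).
$$
*The constants do not depend on $Z$ or on the choice of origin.*

*Proof.* The graph of $y$ is the image of the graph of $Z$ under
$$
\Xi(x,z)=\big(\Psi(x),\,z+v(\Psi(x))-\nabla v(0)\cdot x\big).
$$
We have $|D\Xi-I|\le CR^{1-n/q}$ and $|D^2\Xi|\le C(1+|D^2v|\circ\Psi)$.

At a point of twice differentiability, parametrize the graph of $Z$ over its tangent plane by $X$. The image has first derivatives $D\Xi\,X_i$ and second derivatives $D\Xi\,X_{ij}+D^2\Xi[X_i,X_j]$. The two mean curvatures thus differ by at most $C(|D\Xi-I||\mathrm{II}_Z|+|D^2\Xi|)$. Finally, $\|D^2\Xi\|_{L^p(D_R)}\le CR^{n/p_0-n/q}$ by Hölder's inequality. $\square$

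### 1.3. Turning Across Scales

**Lemma 1.5** (cost of turning). *Fix $M$ and $\Lambda$. Let $R\le1$, and let $Z\in W^2_p(D_R)$ satisfy $|\nabla Z|\le M$ and $\|D^2Z\|_p\le\Lambda\sigma$. In the half ball, assume also that $Z(x',0)=a\cdot x'$. Let $\xi(r)$ be the mean of $\nabla Z$ over $D_r$, with $\xi(0)=\nabla Z(0)$.*

*For $p$ near $n$, there is a function $\hat\nu:[0,R]\to(0,b]$ with $\hat\nu=1/\mathcal Q(\xi)+O(\sigma)$ such that, for $0\le r_1<r_2\le R$,*
$$
k_S\,I_b(\hat\nu(r_1),\hat\nu(r_2))\le\sigma^{-1}\|H(Z)\|_{L^p(D_{r_2}\setminus D_{r_1/\mathcal Q(M)})}\,(r_2^\gamma-r_1^\gamma)^{1/p'}+o(1). \tag{4}
$$
*The errors are uniform for fixed $n,M,\Lambda$.*

*Proof.* We average $\nabla Z$ over ellipsoids adapted to the slope at each scale. Write $f=H(Z)$, and let a dot denote $d/dr$. We repeatedly use
$$
\int_{r_1}^{r_2}r^{-(n-1)/(p-1)}dr=(r_2^\gamma-r_1^\gamma)/\gamma. \tag{5}
$$

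*1. Adapted coordinates.* We have $r\dot\xi=|D_r|^{-1}\int_{D_r}D^2Z\,x\,dx$. Hölder's inequality, Fubini's theorem and (5) give
$$
|r\dot\xi|\le C\sigma,\qquad \int_0^R|\dot\xi|\,dr\le C\int_{D_R}|x|^{1-n}|D^2Z|\,dx\le C. \tag{6}
$$
Let $P(r)$ be the upper triangular matrix with positive diagonal such that
$$
PP^T=(I+\xi\xi^T)^{-1}=\mathcal Q(\xi)A(\xi).
$$
It depends smoothly on $\xi$ and preserves the upper half space. Its singular values are $1,\dots,1,1/\mathcal Q(\xi)$.

Put $X(r,\omega)=rP(r)\omega$ for $\omega\in S$. By (6), the function $|P(r)^{-1}x|/r$ is strictly decreasing in $r$ for $x\ne0$ and $p$ near $n$. So $X$ is injective. Moreover,
$$
r/\mathcal Q(M)\le|X|\le r,\qquad dX=(1+O(\sigma))\,\mathcal Q(\xi)^{-1}r^{n-1}dr\,d\omega. \tag{7}
$$
Set $h(r)=\langle|D^2Z(X)|^p\rangle^{1/p}$. By (5) and (7), $\int_0^Rh\,dr\le C$.

The trace inequality on $rP(r)D_1\subset D_r$ and the Poincaré inequality on $D_r$ give
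$$
\langle|\nabla Z(X)-\xi|^2\rangle^{1/2}\le Cr^{1-n/p}\|D^2Z\|_p\le C\sigma. \tag{8}
$$
In particular, $m(r):=\langle\nabla Z(X)\rangle$ equals $\xi+O(\sigma)$. Below, "err" denotes any term bounded by $C\sigma(h+|\dot\xi|)$. Its integral over $(0,R)$ is $O(\sigma)$.

*2. An equation for $m$.* For smooth $F$, the field $\nabla\partial_iF-e_i\Delta F$ is divergence free. Hence
$$
\langle\omega\cdot\nabla\partial_iF(r\omega)\rangle=\langle\omega_i\,\Delta F(r\omega)\rangle .
$$
On the full sphere this holds for every $i$. On the half sphere it holds for $i=n$ if $F$ is linear on $\{x_n=0\}$, because the flux through that plane then vanishes.

For each fixed $r$, apply the identity to $F(x)=Z(P(r)x)$. The result holds for almost every $r$ by smooth approximation of $Z$, with the map $X$ held fixed. In the half ball, the approximation is obtained by mollifying the odd extension of $Z-a\cdot x'$.

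Now $\dot m=\langle D^2Z(X)P\omega\rangle+\mathrm{err}$, and
$$
PP^T:D^2Z=-\mathcal Q(\xi)f+O(|\nabla Z-\xi||D^2Z|).
$$
Using (8) and $p\ge2$, we obtain, for the same indices $i$,
$$
(P^T\dot m)_i=-\mathcal Q(\xi)\langle\omega_if(X)\rangle+\mathrm{err}. \tag{9}
$$

*3. The angle.* In the full ball, set $\phi=\arctan|m|$. Since $|P^{-1}|=\mathcal Q(\xi)$, equation (9) gives $|\dot\phi|\le|\langle\omega f(X)\rangle|+\mathrm{err}$.

In the half ball, $\nabla_{x'}Z-a$ vanishes on the flat boundary. By the Poincaré inequality, the first $n-1$ components of $\xi$ and of $m$ equal $a+O(\sigma)$. Consequently
$$
P_{nn}=\big(1-\xi_n^2/\mathcal Q(\xi)^2\big)^{1/2}=\frac1{b\,\mathcal Q(\xi)}+O(\sigma).
$$
Put $L=Pe_n/P_{nn}$ and $m_*=L\cdot(m-(a,0))=\xi_n+O(\sigma)$. As $L_n=1$, we have $\dot L\cdot(m-(a,0))=\mathrm{err}$. Thus (9) gives
$$
\dot m_*=-b\,\mathcal Q(\xi)^2\langle\omega_nf(X)\rangle+\mathrm{err}.
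$$
Set $\phi=\arctan(b\,m_*)$. Since $1+b^2m_*^2=b^2\mathcal Q(\xi)^2+O(\sigma)$, we get $\dot\phi=-\langle\omega_nf(X)\rangle+\mathrm{err}$.

In both cases, $\hat\nu:=b\cos\phi$ equals $1/\mathcal Q(\xi)+O(\sigma)$, and
$$
|\dot\phi|\le\mu_p\langle|f(X)|^p\rangle^{1/p}+\mathrm{err},\qquad\int_0^R|\dot\phi|\,dr\le C.
$$

*4. Integration.* Substituting $\varsigma=b\cos\phi$ in the definition of $I_b$ gives
$$
\begin{aligned}
I_b(\hat\nu(r_1),\hat\nu(r_2))&\le\int_{r_1}^{r_2}\hat\nu^{1/n}|\dot\phi|\,dr\\
&\le\mu_p\int_{r_1}^{r_2}\big(\mathcal Q(\xi)^{-1}\langle|f(X)|^p\rangle\big)^{1/p}dr+o(1).
\end{aligned}
$$
Hölder's inequality with (5) and (7) now proves (4), because $\mu_p|S|^{-1/p}\to1/k_S$. $\square$

### 1.4. The Lower Bound

**Proposition 1.6** (existence of states). *Let $0<s<\nu_0$ and $0<\tau<E(s)$. For $p$ near $n$, every $u$ with $\|u\|_p\le\tau\sigma$ has a state $y$. It satisfies $\max\mathcal Q(\nabla y)<1/s$ and $\|y-v\|_{W^2_p}\le C\|u\|_p$.*

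*Proof.* Define $M$ by $\mathcal Q(M)=1/s$, and take $\delta$ from Lemma 1.3. Consider the set of $t\in[0,1]$ for which $tu$ has a state with
$$
\max|\nabla y|\le M,\qquad\|y-v\|_{W^2_p}\le\delta .
$$
This set contains $0$ and is closed by weak compactness. By Lemma 1.2, it is open if both inequalities are always strict. Lemma 1.3 gives $\|y-v\|_{W^2_p}\le C\sigma<\delta$.

Suppose then that, along a sequence $p\downarrow n$, such states have $|\nabla y(x_p)|=M$. We may assume $x_p\to\bar x$. Put
$$
d=\operatorname{dist}(x_p,\partial\Omega),\qquad R=\exp(-\gamma^{-1/4}).
$$
Then $R^c=o(\sigma)$ and $\sigma|\log R|\to0$.

Define $Z$ by (3) on a ball or half ball of radius at most $R$, specified below. By (3) and Lemma 1.4,
$$
\nabla Z=\nabla y\circ\Psi+o(1),\qquad\|D^2Z\|_p\le C\sigma,\qquad\|H(Z)\|_p\le(\tau+o(1))\sigma .
$$
Extend $\nabla(y-v)$ to $\mathbb R^n$ and apply the Poincaré inequality on successive dyadic balls. This shows that the mean of its modulus on any ball of radius at least $R^2$ is $O(\sigma|\log R|)$. Hence $\xi(r)=\nabla v(\bar x)+o(1)$ whenever $R^2\le r\le R$. Passing to a subsequence, we have two cases.

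*Case $d\ge R^2$.* Use the interior configuration at $x_p$, and apply (4) on $[0,R^2]$. In the limit, $2^{1/n}k_nI_1(s,\nu(\bar x))\le\tau$. Since $\nu(\bar x)\ge\nu_0$, this contradicts $\tau<E(s)$.

*Case $d<R^2$.* Use the boundary configuration at the nearest boundary point, so that $x_p=de_n=\Psi(de_n)$. Let $K=2\mathcal Q(M+1)$. Apply (4) to $Z$ twice: in the half ball on $[Kd,R]$, and in the full ball $B_d(de_n)$ on $[0,d]$. Omit the second application if $d=0$.

The two regions of integration are disjoint, and $(R^\gamma-(Kd)^\gamma)+d^\gamma\le1$. The means of $\nabla Z$ over $D_{Kd}$ and $B_d(de_n)$ differ by $O(\sigma)$. Add the two inequalities, use Hölder's inequality for sums, and pass to a subsequential limit. With $b=b(\bar x)$ and $\nu=\nu(\bar x)$, we find $t\in(0,b]$ such that
$$
k_n\big(I_b(t,\nu)+2^{1/n}I_1(s,t)\big)\le\tau. \tag{10}
$$

If $t\notin(s,\nu)$, the left side is clearly at least $E(s)$. On $(s,\nu)$, its derivative in $t$ has the sign of
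$$
4^{1/n}(b^2-t^2)-(1-t^2),
$$
which is decreasing in $t$. The minimum over $[s,\nu]$ is therefore attained at an endpoint, and it is again at least $E(s)$. This contradicts (10). $\square$

States are unique, and $E(s)\to E(0)$ as $s\downarrow0$. Proposition 1.6 thus gives $\liminf\theta_p(s)/\sigma\ge E(s)$ for all $s\in[0,\nu_0)$.

## 2. Extremal Surfaces

### 2.1. The Angular Correction

Equality in Lemma 1.5 requires the curvature to have angular profile $\omega_n^{1/(n-1)}$. Rotating concentric spheres produces the profile $\omega_n$, so a correction is needed when $n\ge3$.

Write points of $\mathbb R^{n-1}\times\mathbb R$ as $(\zeta,\rho)=r\omega$. Let $g$ be the odd function with $g(\varsigma)=\mu_n^{-n'}\varsigma^{1/(n-1)}$ for $\varsigma\ge0$. Then
$$
\langle\omega_ng(\omega_n)\rangle=1=\langle n\omega_n^2\rangle,\qquad\int_S|g(\omega_n)|^nd\omega=k_S^n. \tag{11}
$$

**Lemma 2.1** (corrected logarithm). *There is an even $\chi\in C^1[-1,1]$ such that $\ell=\log r+\chi(\omega_n)$ is smooth for $\rho\neq0$ and satisfies there*
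$$
\rho^{-1}\operatorname{div}(\rho^2\nabla\ell)=g(\omega_n)/r,\qquad|\nabla\ell|+|\rho||D^2\ell|\le C/r,\qquad\rho\,\partial_\rho\ell\ge0 .
$$

*Proof.* Set $\chi(0)=0$ and, for $0<\varsigma<1$,
$$
\varsigma^2(1-\varsigma^2)^{\frac{n-1}2}\chi'(\varsigma)=\int_0^\varsigma t\,(g(t)-nt)(1-t^2)^{\frac{n-3}2}dt .
$$
In the asserted equation, $\log r$ contributes $n\omega_n/r$ and $\chi$ contributes $(g(\omega_n)-n\omega_n)/r$.

By (11), the integral vanishes at $\varsigma=1$. Write it as $-\int_\varsigma^1$ and rescale the interval to unit length. This shows that $\chi$ is smooth up to $1$. Near $0$, we have $|\chi'|+\varsigma|\chi''|\le C\varsigma^{1/(n-1)}$. These facts give the derivative bounds.

For $n=2$, $\chi=0$. For $n\ge3$, the integrand changes sign once, from positive to negative. Hence $\chi'\ge0$ on $[0,1]$, which gives the last assertion. $\square$

### 2.2. The Upper Bound

Fix either configuration. In the interior, rotate coordinates so that $\nabla v(0)$ is parallel to $e_n$. Replacing $(y,v)$ by $(-y,-v)$ if necessary, assume $\partial_nv(0)\ge0$. Let $\phi_0=\arctan(b\,\partial_nv(0))$, so that $b\cos\phi_0=\nu(0)$.

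A *profile* is a smooth nonincreasing function $\Theta:[0,\infty)\to[\phi_0,\pi/2]$ that equals $\phi_0$ on $[t_1,\infty)$ for some $t_1<1$. We use three types:

* **(I)** $\Theta$ is constant and less than $\pi/2$ near $0$.
* **(II)** $\Theta(0)=\pi/2$ and $\Theta'(0)<0$.
* **(III)** $\Theta=\pi/2$ near $0$. This type is used only at the boundary, with $v=0$.

Identify $\mathbb R^{n-1}$ isometrically with the axis $\mathcal L=\{(x',0,a\cdot x')\}\subset\mathbb R^{n+1}$. The vectors $e_n$ and $e_*=b(-a,0,1)$ form an orthonormal basis of $\mathcal L^\perp$. Put $e(\phi)=\cos\phi\,e_n+\sin\phi\,e_*$. Let $\Sigma$ be the surface
$$
X(\zeta,\rho)=\zeta+\rho\,e(\phi),\qquad\phi=\Theta(t),\qquad t=\exp(\gamma\ell), \tag{12}
$$
where $(\zeta,\rho)=r\omega$ and $\omega\in S$.

**Proposition 2.2** (cost of a profile). *For $p$ near $n$, the surface $\Sigma$ is the graph of a function $Z$, apart from a vertical piece in $\{x_n=0\}$ for type (III). Formula (3) defines a bounded function $y$ on $\Omega$, equal to $v$ outside a ball of radius $Ct_1^{1/\gamma}$. Its almost everywhere mean curvature satisfies*
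$$
\frac{\|H(y)\|_p}\sigma\longrightarrow k_S\Big(\int_0^1b\cos\Theta\,|\Theta'|^ndt\Big)^{1/n}. \tag{13}
$$
*For type (I), $y\in Y_p$ and $1/\mathcal Q(\nabla y(0))=b\cos\Theta(0)$. For type (II), the control $H(y)$ has no state. If $a=0$, the construction and the limit are uniform over $C^2$-bounded families of profiles with a common $t_1$.*

*Proof.* *1. The graph property.* Put $\kappa=\gamma t|\Theta'(t)|$, so that $\nabla\phi=-\kappa\nabla\ell$. The area element and the unit normal are
$$
\mathcal W=\sqrt{1+\rho^2|\nabla\phi|^2},\qquad N=\big(e'(\phi)-\rho\nabla_\zeta\phi-\rho\,\partial_\rho\phi\,e(\phi)\big)/\mathcal W .
$$
The projection to $\mathbb R^n$ has Jacobian
$$
J=\mathcal WN\cdot e_{n+1}=b\cos\phi+O(\kappa).
$$
For types (I) and (II), $\kappa\le C\gamma\cos\phi$, so $J=(1+O(\gamma))\,b\cos\phi$. If $a=0$, Lemma 2.1 gives, for every profile and every $\gamma$,
$$
J=\cos\phi+\kappa\rho\,\partial_\rho\ell\,\sin\phi\ge\cos\phi. \tag{14}
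$$
In all cases, $J>0$ wherever $\phi<\pi/2$.

Consider a vertical line with $x_n>0$. Along it, the polar angle $\vartheta$ about $\mathcal L$ runs from $-\pi/2$ to $\pi/2$. The function $\vartheta-\phi$ therefore changes sign. Its derivative at each zero is $J/\rho>0$, so it has exactly one zero. This defines $Z$ for $x_n>0$. In the interior configuration, the other half of $\Sigma$ is obtained from $X\mapsto-X$.

Since $|X|=r$, we have $Z=\nabla v(0)\cdot x$ for $|x|\ge R:=Ct_1^{1/\gamma}$, and $Z$ is bounded on $D_R$. By Lemma 2.1, the parametrization is $C^{1,1}$ away from the origin, with $|D^2X|\le C\gamma t/r$. Its metric is at least the identity, so
$$
|\mathrm{II}_Z|\le C\gamma t/r .
$$

*2. The curvature.* Extend $N$ by rotations about $\mathcal L$ and compute its divergence in cylindrical coordinates. Lemma 2.1 and the bound $|\nabla\kappa|\le C\gamma^2t/r$ give
$$
H(Z)=\rho^{-1}\operatorname{div}\Big(\frac{\rho^2\kappa\nabla\ell}{\mathcal W}\Big)=\frac{\gamma t}r\Big(|\Theta'(t)|\,g(\omega_n)+O(\gamma)\Big).
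$$
Both $H(Z)$ and $\mathrm{II}_Z$ vanish for $t\ge t_1$. For fixed $\omega$,
$$
(\gamma t/r)^p\,r^{n-1}dr=\sigma^p\exp\big((p-n)\chi(\omega_n)\big)\,dt .
$$
Since $dx=J\,r^{n-1}dr\,d\omega$, formula (11) gives (13) with $Z$ in place of $y$. The same computation gives $\|\mathrm{II}_Z\|_p\le C\sigma$. As $R^c=o(\sigma)$, Lemma 1.4 yields (13) for $y$. These estimates use only $t_1$ and the $C^2$ norm of $\Theta$. Together with (14), this proves the uniformity statement.

*3. The origin.* For types (I) and (II), $y$ is of class $W^2_p$ away from $0$, and $y=v$ on $\partial\Omega\setminus\{0\}$. For type (I), $Z$ is linear near $0$, which proves the assertions for that type.

For type (II), $J\to0$ at the origin, so $\nabla y$ is unbounded. Suppose $H(y)$ had a state $\tilde y$. Test the difference of the two equations with $\eta_\epsilon(y-\tilde y)$, where $\eta_\epsilon$ is a standard cutoff vanishing on $B_\epsilon$ and equal to $1$ outside $B_{2\epsilon}$. The fluxes and $y-\tilde y$ are bounded, so
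$$
\int_\Omega\eta_\epsilon\Big(\frac{\nabla y}{\mathcal Q(\nabla y)}-\frac{\nabla\tilde y}{\mathcal Q(\nabla\tilde y)}\Big)\cdot\nabla(y-\tilde y)\le C\epsilon^{n-1}.
$$
Letting $\epsilon\to0$ gives $\nabla y=\nabla\tilde y$, which is bounded. This is a contradiction. $\square$

**Proof of Theorem 1.1.** Prescribe $b\cos\Theta(0)=s$ and $\Theta(1)=\phi_0$. Choose $\Theta$ so that $(b\cos\Theta)^{1/n}|\Theta'|$ is constant on $[0,1]$. The right side of (13) then equals $k_SI_b(s,\nu(0))$.

If $s>0$, this function is Lipschitz. If $s=0$, then $\pi/2-\Theta$ is comparable to $t^{n/(n+1)}$ near $0$. Affine interpolation on $[0,\epsilon]$ makes it Lipschitz and changes the integral by $O(\epsilon)$.

Slightly compressing, translating and mollifying the Lipschitz function now gives profiles whose costs approach $k_SI_b(s,\nu(0))$. For $s>0$ they can be taken of type (I). For $s=0$ they can be taken of type (II), or of type (III) where that type is allowed.

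Apply Proposition 2.2 at a minimizing boundary point in (2), and at interior points approaching it. This gives $\limsup\theta_p(s)/\sigma\le E(s)$. The reverse inequality was proved in Section 1.4. $\square$

## 3. The Optimal Control Problem

**Theorem 3.1** (threshold for optimal controls).

1. *Under Assumption 1, let $0<\tau<E(0)$. For $p$ sufficiently close to $n$, problem (1) has a solution for all $0<\theta\le\tau\sigma$, $y_d\in L^2$ and $\alpha>0$.*
2. *Let $v=0$ and $\tau>E(0)$. For $p$ sufficiently close to $n$ and every $\theta\ge\tau\sigma$, there are $\alpha_0>0$ and a nonempty open set $\mathcal O\subset W^1_1\cap L^p$ such that (1) has no solution when $y_d\in\mathcal O$ and $0<\alpha<\alpha_0$. In particular, $y_d$ can be a polynomial.*

Part 1 follows by the direct method, as in [3, Theorem 2.2]. By Proposition 1.6, the states of a minimizing sequence are bounded in $W^2_p$. A subsequence converges weakly in $W^2_p$ and strongly in $C^1(\overline\Omega)$, and its limit is optimal. The rest of this section proves part 2, so from now on $v=0$.

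### 3.1. First Order Necessary Conditions

Abbreviate $A=A(\nabla y)$ and $\mathcal Q=\mathcal Q(\nabla y)$.

**Lemma 3.2** (optimality system). *Let $y_d\in L^p$, and let $(y,u)$ solve (1). There are $\lambda\ge0$ and $\psi\in W^2_p\cap\mathring W^1_p$ such that*
$$
-\operatorname{div}(A\nabla\psi)=y_d-y,\qquad\psi=\alpha u+\lambda|u|^{p-2}u. \tag{15}
$$
*In particular, $u$ is Lipschitz.*

*Proof.* Define $\psi$ by the first equation. Lemma 1.2 allows us to vary $u$ within the ball, which gives
$$
\int(\alpha u-\psi)(\tilde u-u)\ge0\qquad\text{whenever }\|\tilde u\|_p\le\theta .
$$
The equality case of Hölder's inequality yields the second equation. Its right side is an increasing function of $u$ with derivative at least $\alpha$. Since $\psi$ is Lipschitz, so is $u$. $\square$

**Lemma 3.3** (shear identity). *In the setting of Lemma 3.2, let $\Pi(u)=\frac\alpha2u^2+\frac\lambda p|u|^p$. For every smooth $\eta:\mathbb R\to\mathbb R$ with $\eta(0)=0$,*
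$$
\begin{aligned}
&\int(y_d-y)\,\eta(y)\,\partial_ny+\int\eta'(y)\,\Pi(u)\,\partial_ny\\
&\qquad=-\int\eta'(y)\,Ae_n\cdot\nabla\psi-\int\eta''(y)\,\psi\,\frac{\partial_ny}{\mathcal Q}.
\end{aligned} \tag{16}
$$

*Proof.* The differentiated state equation is $-\operatorname{div}(A\nabla\partial_ny)=\partial_nu$. Test it with $\eta(y)\psi$ and use $\psi\,\partial_nu=\partial_n\Pi(u)$. This gives
$$
\int\eta\,A\nabla\partial_ny\cdot\nabla\psi+\int\eta'\psi\,A\nabla\partial_ny\cdot\nabla y=-\int\eta'\,\Pi(u)\,\partial_ny .
$$
Testing (15) with $\eta(y)\partial_ny\in\mathring W^1_p$ gives
$$
\int\eta\,A\nabla\partial_ny\cdot\nabla\psi+\int\eta'\,\partial_ny\,A\nabla y\cdot\nabla\psi=\int(y_d-y)\,\eta\,\partial_ny .
$$
We have $A\nabla y=\nabla y/\mathcal Q^3$, and hence $A\nabla y\cdot\nabla\partial_ny=-\partial_n(1/\mathcal Q)$. Subtracting the two identities, the left side of (16) equals
$$
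\int\eta'\,\frac{\partial_ny\,\nabla y\cdot\nabla\psi}{\mathcal Q^3}+\int\eta'\psi\,\partial_n\frac1{\mathcal Q}.
$$
Integrate the last term by parts and use $Ae_n=e_n/\mathcal Q-\partial_ny\,\nabla y/\mathcal Q^3$. $\square$

### 3.2. A Target With A Vertical Wall

Choose a type (III) profile $\Theta$ for which the right side of (13) is less than $\tau$. Let $y^\epsilon$ be the function built from $(1-\epsilon)\Theta$. By Proposition 2.2, there are $\tau'<\tau$ and $\epsilon_0>0$ such that
$$
\|H(y^\epsilon)\|_p\le\tau'\sigma\qquad(0\le\epsilon\le\epsilon_0)
$$
for all $p$ near $n$. Fix such a $p$ and any $\theta\ge\tau\sigma$. Constants may now depend on both.

For $\epsilon>0$ we have $y^\epsilon\in Y_p$. These functions are uniformly bounded. By (14) and the implicit function theorem, they converge to $y^0\ge0$ in $W^2_{\infty,\rm loc}(\Omega)$.

Pick $x_1\in\Omega$ with $y^0(x_1)>0$. Let $w_0$ be $|x-x_1|^{3/2}$ times a nonnegative smooth cutoff that is supported in $\Omega\cap\{y^0>0\}$ and is a positive constant near $x_1$. Since $p<2n$, we have $w_0\in W^2_p$. Scale $w_0$ so that $\|H(y^\epsilon+w_0)\|_p\le\tau\sigma$ for all small $\epsilon$, and set
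$$
y_*=y^0+w_0 .
$$
The term $w_0$ will serve to control the multiplier $\lambda$. The function $y_*$ has four properties.

**(a)** It is an $L^2$ limit of states admissible for (1), namely $y^\epsilon+w_0$.

**(b)** It is bounded, nonnegative and in $W^1_1$, since its graph has finite area. Its trace is supported near $0$, where the outer normal $\mathbf n$ of $\Omega$ satisfies $\mathbf n\cdot e_n<0$. The trace exceeds some $z_0>0$ on a set of positive measure. Indeed, $\phi=\pi/2$ for $r$ below some $r_0>0$, so $Z(x)^2\ge r_0^2-|x|^2$ for $x_n>0$.

**(c)** In $\{z>0\}$, the set $G_*=\{(x,z):x\in\Omega,\ z<y_*(x)\}$ has a $C^1$ boundary. Wherever its outer normal is horizontal, that normal has negative $e_n$ component. To see this, note that before applying $\Xi$ and adding $w_0$, the set is $\{\vartheta<\phi\}$. By (14), a horizontal normal occurs only where $\phi=\pi/2$. There $\kappa=0$ and $N=-e_n$. The map $\Xi$ preserves vertical lines, and $D\Xi$ is close to $I$.

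**(d)** $H(y_*)$ is not essentially bounded near $x_1$, because $D^2w_0\ge c|x-x_1|^{-1/2}I$ there.

We use Tamanini's convergence theorem [16, Theorem 1] in the following form. Let $U\subset\mathbb R^{n+1}$ be open and $0<\iota<1$. Let $G_k$ and $G$ be sets with $C^1$ boundaries in $U$, with $G_k\to G$ in $L^1_{\rm loc}(U)$. Suppose that, uniformly in $k$,
$$
\operatorname{Per}(G_k;B_r)\le\operatorname{Per}(F;B_r)+Cr^{n+\iota}\quad\text{whenever }F\triangle G_k\Subset B_r\Subset U,\ r\le1. \tag{17}
$$
If $X_k\in\partial G_k$ and $X_k\to X\in U$, then $X\in\partial G$, and the outer normals at $X_k$ converge to the outer normal at $X$.

**Lemma 3.4** (states near $y_*$). *Let $y_k\in Y_p$ satisfy $\|H(y_k)\|_p\le\theta$ and $y_k\to y_*$ in $L^2$. Then:*

1. *$y_k$ is bounded in $L^\infty$;*
2. *$y_k\to y_*$ in $C^1$ on a ball about $x_1$;*
3. *$\partial_ny_k\ge-C$ on $\{y_k\ge z_0\}$, uniformly in $k$.*

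*Proof.* Let $U=\{z>0\}$, $\mathcal C=\Omega\times\mathbb R$ and $G_k=\{(x,z)\in\mathcal C:z<y_k(x)\}$. We check (17) by the usual calibration argument; compare [4, 5].

Extend the outer normal of $\mathcal C$ to a Lipschitz field of length at most one. The divergence theorem on $F\setminus\mathcal C$ shows that replacing $F$ by $F\cap\mathcal C$ increases its perimeter in $B_r$ by at most $Cr^{n+1}$. We may thus assume $F\subset\mathcal C$.

On $\overline{\mathcal C}$, the unit field $(-\nabla y_k,1)/\mathcal Q(\nabla y_k)$ has divergence $H(y_k)$ and equals the outer normal on $\partial G_k\cap U$. Therefore
$$
\operatorname{Per}(G_k;B_r)-\operatorname{Per}(F;B_r)\le\int_{B_r\cap\mathcal C}|H(y_k)|\,dx\,dz\le C\theta\, r^{n+1-n/p}.
$$
Tamanini's theorem now applies with limit $G_*$.

If assertion 1 failed from above, infinitely many graphs would contain points at height $\sup y_*+1$. These points would accumulate on $\partial G_*$, which is impossible. The same argument applies to $-y_k$, whose limit set in $U$ is empty.

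For assertion 2, let $x_k\to x\in\Omega$ with $y_*(x)>0$. By $L^2$ convergence, there are $\tilde x_k\to x$ with $y_k(\tilde x_k)\to y_*(x)$. If $y_k(x_k)\not\to y_*(x)$, the intermediate value theorem gives graph points accumulating at some $(x,z)$ with $0<z\ne y_*(x)$. This is impossible. So the values converge, and then the normals converge as well.

If assertion 3 failed, graph points at heights at least $z_0$ would accumulate at a point of $\partial G_*$. The normal there would be horizontal, with nonnegative $e_n$ component. This contradicts (c). $\square$

### 3.3. Nonexistence Of An Optimal Control

**Proof of Theorem 3.1, part 2.** We show that a small ball about $y_*$ in $W^1_1\cap L^p$ serves as $\mathcal O$. Such a ball contains polynomials by density.

Otherwise, there are $y_d^k\to y_*$ in $W^1_1\cap L^p$ and $\alpha_k\downarrow0$ for which (1) has solutions $(y_k,u_k)$. Comparison with the states in (a) shows that $y_k\to y_*$ in $L^2$, so Lemma 3.4 applies. Let $\psi_k,\lambda_k,\Pi_k$ be as in Lemmas 3.2 and 3.3, and let $A_k=A(\nabla y_k)$.

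*1. The multipliers tend to zero.* Suppose $\lambda_k\ge c>0$ along a subsequence. By (15), $\psi_k/\lambda_k$ is bounded in $L^{p'}$. Near $x_1$, it solves a uniformly elliptic equation whose right side is bounded in $L^p$. The local maximum estimate [11, Theorem 8.17] bounds it uniformly on a smaller ball.

Since $|u_k|^{p-1}\le|\psi_k|/\lambda_k$, the controls are uniformly bounded on that ball. They converge there to $H(y_*)$ as distributions, which contradicts (d). Hence $\lambda_k\to0$. It follows that
$$
\|\psi_k\|_{p'}\to0,\qquad\int\Pi_k(u_k)\to0,\qquad\int A_k\nabla\psi_k\cdot\nabla\psi_k=\int(y_d^k-y_k)\psi_k\to0. \tag{18}
$$

*2. The shear identity gives an upper bound.* Choose a smooth $\eta$ with $\eta=0$ on $(-\infty,z_0]$ and $\eta'>0$ on $(z_0,\infty)$. Since $0<A_k\le I$,
$$
|A_ke_n\cdot\nabla\psi_k|\le(A_k\nabla\psi_k\cdot\nabla\psi_k)^{1/2}.
$$
By (18), the right side of (16) tends to zero. By Lemma 3.4, the second term on its left side is at least $-C\int\Pi_k(u_k)$. Thus
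$$
\limsup_{k\to\infty}\int(y_d^k-y_k)\,\eta(y_k)\,\partial_ny_k\le0. \tag{19}
$$

*3. The wall gives a positive limit.* Let $\eta_1(z)=\int_0^z\eta$ and $\eta_2(z)=\int_0^z\eta_1$. Since $y_k=0$ on $\partial\Omega$, the integral in (19) equals $-\int\eta_1(y_k)\,\partial_ny_d^k$.

The functions $\eta_1(y_k)$ are uniformly bounded and converge in measure. Also $\partial_ny_d^k\to\partial_ny_*$ in $L^1$. The integral therefore converges to
$$
-\int_\Omega\eta_1(y_*)\,\partial_ny_*=-\int_{\partial\Omega}\eta_2(y_*)\,\mathbf n\cdot e_n .
$$
This is positive by (b), which contradicts (19). $\square$

## 4. Examples

### 4.1. Zero Boundary Data

Here $\nu=b=1$, and turning about the boundary is cheaper than turning in the interior. The least norm of a control that tilts the surface through an angle $\phi\in(0,\pi/2)$ is
$$
\Big(k_n\int_0^\phi\cos^{1/n}t\,dt+o(1)\Big)\sigma .
$$
The admissible radius is given by the same formula with $\phi=\pi/2$, so
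$$
E(0)=k_n\frac{\sqrt\pi\;\Gamma(\frac12+\frac1{2n})}{2\,\Gamma(1+\frac1{2n})}.
$$
For $n=2$, we have $k_2=\sqrt{2\pi}$ and $E(0)=2\Gamma(3/4)^2\approx3.003$.

### 4.2. Helicoid On A Disc

The interior entry of (2) cannot be omitted. Let $\Omega$ be the disc of radius $10$ centered at $(11,0)$, and let $v=\Lambda\arctan(x_2/x_1)$. As $\Lambda\to\infty$, we have $\nu\sim|x|/\Lambda$ uniformly. At $(1,0)$, the interior entry is therefore asymptotic to $\frac23\sqrt2\,\Lambda^{-3/2}$.

Every boundary entry is at least $\frac23\nu^{3/2}/b$. Where $|x|\ge2$, this is asymptotically at least twice the interior value above. Where $|x|\le2$, the boundary is nowhere tangent to a ray from the origin, so $b\to0$ uniformly. For large $\Lambda$, the minimum in (2) is thus attained only by the interior entry.

## 5. Conclusion and future work

Under Assumption 1, the largest control ball on which the state equation has $W^2_p$ solutions has radius $(E(0)+o(1))\sigma$ as $p\downarrow n$. For zero boundary data, the existence theorem for optimal controls in [3] extends to this radius and no further, to leading order, even if only polynomial targets are allowed.

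We have not determined the radius for a fixed $p$. Our nonexistence proof also uses $v=0$ and a target that differs from $v$ on the boundary. Whether nonexistence occurs at the same threshold for general boundary data, or for targets that match the boundary data, is not settled here.
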